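# Near-Optimal Zeroth-Order Optimization on Geodesically Incomplete Manifolds via Separation without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic zeroth-order optimization on a geodesically incomplete manifold whose boundary is unknown and is revealed only when a step fails. We show that $\tilde O(d\delta^{-1}\epsilon^{-3}+d^2\delta^{-1}\epsilon^{-1})$ queries find a point that is $(\delta,\epsilon)$-stationary in the original metric, in a constrained sense that accounts for the boundary. The boundary need not be convex or smooth. The first term is the known optimal Euclidean rate. We prove that the second is necessary, even for a noiseless linear objective on a flat manifold.

The main tool is an algorithm that, for a set of finite perimeter, locates a nearly flat piece of the boundary and estimates its normal with $\tilde O(d)$ membership queries. It extends the $\tilde O(d^2)$ bound for linear optimization from convex bodies to star-shaped bodies, measured against their kernels. It also gives a near-optimal $\tilde O(d^2)$ bound for minimizing Lipschitz star-convex functions.

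## 1 Introduction

Let $(\mathcal M,g)$ be a Riemannian manifold of dimension $d\ge2$, and consider

$$\min_{p\in\mathcal M} f(p)=\mathbb E_{\xi}[f(p;\xi)].\tag{1}$$

A zeroth-order method estimates derivatives from values of $f(\cdot;\xi)$ at points $\exp_p(y)$. Ma and Huang (2026) pointed out that $g$ is incomplete in applications such as mesh optimization, so these points may not exist.

We model this directly. The algorithm starts at $p_0$. A *query* consists of a point $p$ already reached, a vector $y\in T_p\mathcal M$, and a sample $\xi$. If the geodesic $t\mapsto\exp_p(ty)$ does not exist on $[0,1]$, the oracle reports only failure. Otherwise it returns the point $\exp_p(y)$, which is now reached, and the value $f(\exp_p(y);\xi)$. A sample may be used twice. The output must be a reached point.

### 1.1 Challenges in Optimization on Incomplete Manifolds

Ma and Huang replace $g$ by a complete conformal metric and prove convergence in that metric. Their statement about $g$ itself assumes that $g$ is complete or that its $\epsilon$-stationary points form a compact set. It does not address objectives that decrease toward the boundary.

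For example, take $f(x)=x_1+x_2$ on the open unit square. The gradient is nowhere small. A conformal change only reparametrizes gradient flow, so every conformal gradient flow from $(0.1,0.9)$ tends to $(0,0.8)$. Further progress requires sliding along the boundary, and hence learning its normal.

For a convex body, $\tilde O(d)$ membership queries give a normal, because the gradient of a convex function is nearly constant on most small balls (Lee et al., 2018). A general boundary can be rough at a great many scales, and that argument does not apply. This leads to the following question.

> **Q:** How many queries does it take to reach stationarity in the original metric, boundary included, when the boundary is unknown and irregular?

### 1.2 Contributions

**Contribution 1 (Boundary Normals without Regularity).** Theorem 2.4 estimates a boundary normal of a set of finite perimeter, to accuracy $1/d$ in any fixed direction, with $\tilde O(d)$ membership queries. The perimeter enters only logarithmically. Plain Monte Carlo needs order $d^2$ samples for this accuracy, and the average it estimates may be nearly zero.

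**Contribution 2 (Star-Shaped Optimization at the Convex Rate).** Theorem 2.5 optimizes a linear function over a star-shaped body with $\tilde O(d^2)$ queries, competing with every point of its kernel. The kernel may occupy an exponentially small fraction of the body. Corollary 2.6 gives the same bound for Lipschitz star-convex functions.

**Contribution 3 (Convergence in the Original Metric).** Theorem 2.7 finds a stationary point of (1) with

$$\tilde O\Big(\frac{d\Delta G^2}{\delta\epsilon^3}+\frac{d^2\Delta}{\delta\epsilon}\Big)$$

queries. It needs no completeness, compactness, injectivity radius or boundary regularity.

**Contribution 4 (A Matching Lower Bound).** Theorem 2.8 shows that the second term is unavoidable. Up to logarithms, incompleteness costs nothing extra when $\epsilon\le G/\sqrt d$, and it costs a factor $d\epsilon^2/G^2$ for larger $\epsilon$.

### 1.3 Applications

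**Mesh Optimization.** When all nodes move together, the valid meshes form a nonconvex open set, and an external solver may impose further undocumented conditions. Our method uses only the fact that a step failed.

**Simplices and Covariance Matrices.** On bounded convex domains, our guarantee is the usual local criticality measure of constrained optimization. It remains meaningful when the optimum has zero coordinates or is singular.

## 2 Main Results

Balls $B(x,r)$ are open, and $C$ denotes an absolute constant that may change from line to line. The notation $\tilde O$ hides fixed powers of logarithms of the parameters, including the inverse failure probability $1/\beta$. Our results on (1) use two assumptions.

**Assumption 2.1.** Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz for the Riemannian distance, $\mathbb E L(\xi)^2\le G^2$, and $f(p_0)-\inf f\le\Delta$.

**Assumption 2.2.** The sectional curvatures of $g$ lie in $[-\kappa,\kappa]$, and the radius $\delta$ satisfies $\kappa\delta^2\le1$. The map $\exp_{p_0}$ is defined on $B(0,r_0\delta)$ for a known $r_0\in(0,1)$.

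### 2.1 Stationarity on an Incomplete Manifold

The *kernel* of $V\subset\mathbb R^d$ is the convex set

$$\ker V=\{w\in V:[w,y]\subset V\text{ for all }y\in V\}.$$

Write $\ker_\alpha V=\{w:B(w,\alpha)\subset\ker V\}$ and $\ker_0V=\ker V$. At $p\in\mathcal M$, identify $T_p\mathcal M$ isometrically with $\mathbb R^d$ and put

$$V_p=\{y:|y|<1,\ \exp_p(\delta y)\text{ exists}\},\qquad h_p(y)=\delta^{-1}f(\exp_p(\delta y)).$$

The set $V_p$ is open and star-shaped about $0$. Let $\partial_\delta f(p)$ be the closed convex hull of the gradients of $h_p$ on $V_p$.

**Definition 2.3.** A point $p$ is *$(\delta,\epsilon,\alpha)$-stationary* if some $v\in\partial_\delta f(p)$ satisfies $\langle v,w\rangle\ge-\epsilon$ for every $w\in\ker_\alpha V_p$.

Smaller $\alpha$ gives a stronger condition, and our bounds depend on $\alpha$ only logarithmically. The definition relates to familiar ones as follows.

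(i) If $V_p$ is the whole ball, the condition is Goldstein stationarity, $|v|\le\epsilon/(1-\alpha)$. If $f\circ\exp_p$ has an $L_1$-Lipschitz gradient, then $|v-\operatorname{grad}f(p)|\le L_1\delta$.

(ii) Suppose $\ker V_p$ contains a ball $B(w_0,\alpha_0)$ and $\alpha\le\alpha_0\epsilon/(4G)$, with $\epsilon\le G$. Then the condition implies $(\delta,2\epsilon,0)$-stationarity. Indeed $|v|\le2G$ by Lemma C.5, and

$$(1-\alpha/\alpha_0)\,w+(\alpha/\alpha_0)\,w_0\in\ker_\alpha V_p\qquad\text{for all }w\in\ker V_p.\tag{2}$$

For a bounded convex domain in $\mathbb R^d$, one $\alpha_0$ works at every point and $\ker V_p=V_p$. Thus all feasible steps shorter than $\delta$ are tested.

(iii) If $|w|<1$ and $V_p$ is stable, within the unit ball, under translation in the direction $w$, then $w\in\ker V_p$. So the definition also tests the scale-$\delta$ version of the hypertangent directions used by Audet and Dennis (2006).

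(iv) As with Fritz John conditions, the definition holds automatically where the domain is degenerate, which here means $\ker_\alpha V_p=\emptyset$.

### 2.2 Boundary Normals from Membership Queries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $Z\sim\gamma$. A *window* is a pair $(c,s)\in\mathbb R^d\times(0,\infty)$. For a Borel set $E$, define

$$m(c,s)=\mathbb P(c+sZ\in E),\qquad n(c,s)=\mathbb E[\mathbf 1_E(c+sZ)Z]=s\nabla_c\, m(c,s).$$

The vector $n(c,s)$ is a Gaussian average of inward normals.

**Theorem 2.4.** Let $\Lambda\ge1$, $0<\zeta\le1/d$, $0<\beta<1/2$ and $R=C\Lambda/(\zeta\beta)$. Suppose $\gamma(E)\in[1/4,3/4]$ and

$$\gamma\{y:\mathbf 1_E(y+u)\ne\mathbf 1_E(y)\}\le\Lambda|u|\qquad\text{for all }u\in\mathbb R^d.\tag{3}$$

There is an algorithm that makes $\zeta^{-1}\operatorname{polylog}(R)$ membership queries, all in $B(0,2R)$, and has the following property. For each fixed unit vector $b$, with probability at least $1-\beta$ it returns a window $(c,s)$ and a vector $\hat n$ such that

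$$|\hat n|\ge\tfrac1{100},\qquad|\langle\hat n-n(c,s),b\rangle|\le\zeta.$$

The algorithm repeatedly bisects a segment that crosses the boundary. Whenever a nearby test segment crosses twice, it jumps to that segment. The perimeter bound (3) permits only logarithmically many jumps in expectation, so double crossings are rare at most scales. At such a scale $E$ is close to a half-space, which then serves as a control variate. The proof is in Appendix C.2.

### 2.3 Optimization over Star-Shaped Bodies

The kernel lies on the inner side of every tangent hyperplane. Theorem 2.4 therefore supplies cutting planes for the kernel, although the oracle does not test membership in the kernel.

**Theorem 2.5.** Let $V$ be open and star-shaped about $0$, with $B(0,r)\subset V\subset B(0,1)$. Suppose $\ker V$ contains a ball of radius $\alpha_0$, whose center need not be known. Given a unit vector $\ell$ and $\epsilon\in(0,1)$, one can find $y\in V$ with

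$$\langle\ell,y\rangle\le\inf_{w\in\ker V}\langle\ell,w\rangle+\epsilon$$

with probability at least $1-\beta$, using $d^2\operatorname{polylog}\big(d/(\alpha_0r\epsilon\beta)\big)$ membership queries.

The proof is in Appendix C.3. For convex $V$, this is the query bound of Lee et al. (2018), which is nearly optimal (Vempala, 2026).

**Corollary 2.6.** Let $F$ be $1$-Lipschitz on $B(0,1)$, with a minimizer $x^*$ such that

$$F((1-\lambda)x+\lambda x^*)\le(1-\lambda)F(x)+\lambda F(x^*)\qquad\text{for all }x\text{ and }\lambda\in[0,1].$$

Then $d^2\operatorname{polylog}(d/(\epsilon\beta))$ evaluations find an $\epsilon$-minimizer with probability at least $1-\beta$.

*Proof.* Normalize $F(0)=0$, and let $V=\{(x,t):|x|<1,\ F(x)<t<4\}$. We have

$$F((1-\lambda)x+\lambda w)\le(1-\lambda)F(x)+\lambda\big(F(x^*)+|w-x^*|\big).$$

So $\ker V$ contains every $(w,t)$ with $|w|<1$ and $F(x^*)+|w-x^*|<t<4$. These points include the unit ball about $(0,3)$, and their heights approach $F(x^*)$. Translate, rescale, and apply Theorem 2.5 to the height. ∎

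Nearly quadratically many evaluations are necessary even for convex $F$ (Kerger, 2026; Zhang et al., 2026).

### 2.4 Convergence on Incomplete Manifolds

Algorithm 1 runs a cutting-plane method in each tangent space. Its subroutine PROBE (Lemma C.4) takes a convex body $Q$ with centroid $x$. It returns a feasible point near $x$, a half-space, or the flag THIN. The flag means that even very short steps fail, which can happen only if the previous base point was stationary.

> **Algorithm 1.** Start at $p=p_0$. At each base point $p$, let $Q$ be the closed unit ball. While $Q$ contains a ball of radius $\alpha/(2\sqrt d)$, call PROBE on $V_p$ and $Q$:
>
> 1. If it returns a half-space, intersect $Q$ with it.
> 2. If it returns THIN, output the previous base point ($p_0$ if there is none).
> 3. If it returns $y$, compute $\hat h\approx h_p(y)-h_p(0)$ and a gradient estimate $\hat v$ by Lemma C.6. If $\hat h\le-3\epsilon/8$, move to the base point $\exp_p(\delta y)$. Otherwise intersect $Q$ with $\{w:\langle\hat v,w-x\rangle\le0\}$, using any half-space through $x$ if $\hat v=0$.
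>
> If the loop ends without a move, output $p$.

**Theorem 2.7.** Let Assumptions 2.1 and 2.2 hold, with $\epsilon\le G$, $\Delta\ge\delta\epsilon$ and $\alpha\in(0,1/2)$. With probability at least $1-\beta$, one can find a $(\delta,\epsilon,\alpha)$-stationary point using

$$\tilde O\Big(\frac{d\Delta}{\delta\epsilon}\Big(\frac{G^2}{\epsilon^2}+d\Big)\Big)$$

queries, failed queries included.

The proof is in Appendix C.4. For smooth pullbacks, taking $\delta=\epsilon/L_1$ gives $\tilde O(d\epsilon^{-4}+d^2\epsilon^{-2})$. The leading term is the rate of Ma and Huang (2026), now in the original metric and with the boundary allowed to be active.

### 2.5 The Cost of Incompleteness

**Theorem 2.8.** Let $N=\lfloor\Delta/(32\delta\epsilon)\rfloor\ge1$, $G\ge4\epsilon$, $d\ge C\log(2N)$ and $\alpha\le1/(12\sqrt d)$. Consider open subsets of $\mathbb R^d$ with known noiseless linear objectives that satisfy Assumptions 2.1 and 2.2 with $r_0=1/(4\sqrt d)$. Any randomized algorithm that finds a $(\delta,\epsilon,\alpha)$-stationary point with probability $2/3$ on all of them needs a query budget of at least

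$$\frac{Nd^2}{C\log^2(Nd)}.$$

The proof is in Appendix C.5. This matches Theorem 2.7 whenever $G^2/\epsilon^2\le d$.

For the other term, Xia and Yuan (2026) prove an $\Omega(d\Delta G^2/(\delta\epsilon^3))$ bound for Goldstein stationarity on $\mathbb R^d$ when

$$C\le\frac{\Delta}{\delta\epsilon}\le\frac{G^2}{\epsilon^2},\qquad d\ge\frac{C\Delta}{\delta\epsilon}\log\Big(2+\frac{\Delta G^2}{\delta\epsilon^3}\Big).$$

In that range, up to constants, both terms of Theorem 2.7 are optimal apart from logarithms.

## 3 Conclusion

An unknown boundary adds $\tilde\Theta(d^2)$ queries for each decrease of order $\delta\epsilon$ in the objective. The upper bound holds without regularity for two reasons. The domain of the exponential map is always star-shaped, and a star-shaped body yields cutting planes for its kernel as cheaply as a convex body does.

# Appendix

## A Related Literature

**Nonsmooth Zeroth-Order Methods.** Kornowski and Shamir (2024) obtained the Euclidean rate $O(d\delta^{-1}\epsilon^{-3})$. Sahinoglu et al. (2025) treat manifolds on which no boundary is encountered. Buzaglo and Kornowski (2026) allow a convex constraint accessed by projection or linear minimization. Grimmer and Jia (2025) allow nonconvex constraints whose values and subgradients are available. Mesh adaptive direct search (Audet and Dennis, 2006) needs only failure reports, and its hypertangent guarantee is asymptotic.

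**Normals and Star-Shapedness.** The normal estimators of Lee et al. (2018) and Scheinberg and Xiong (2026) rely on convexity or a positive regularity radius. Chandrasekaran et al. (2010) sample star-shaped bodies at a cost polynomial in the inverse volume fraction of the kernel. Lee and Valiant (2016) minimize star-convex functions in polynomial time, using cuts from Gaussian averages. They allow discontinuous functions, while Corollary 2.6 determines the exponent of $d$ for Lipschitz ones.

**Borrowed Techniques.** Several ideas in the proofs come from earlier work.

- Cheeger et al. (2011) bound non-monotonicity along lines by perimeter and deduce flatness at some scale. Lemmas C.1 and C.2 give an algorithmic counterpart whose rate is linear and depends only logarithmically on $d$.
- Lemma C.2 combines a three-point identity in the spirit of Kindler and O'Donnell (2012) with the martingale comparison of Eldan (2015).
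- The outer descent follows Goldstein (1977). Davis et al. (2022) used cutting planes inside it.
- The estimator in Lemma C.6 follows Shamir (2017). Cutting planes under directionally small noise appear in Marsden et al. (2025).
- The lower bound uses the product structure of transcripts from Rademacher and Vempala (2008). Its posterior-mean argument is closely related to that of Zhang et al. (2026).

## B Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_d$ be the density of $\gamma$. Put $I=\varphi\circ\Phi^{-1}$. Besides Bernstein's inequality and concentration on the sphere, we use three standard facts.

**(F1)** Every Borel set $F$ satisfies $|\mathbb E[\mathbf 1_F(Z)Z]|\le I(\gamma(F))$, with equality for half-spaces. Also $|\mathbb E[Z\mid Z\in F]|^2\le2\log(1/\gamma(F))$.

**(F2)** Let $Q$ be a convex body whose uniform law has mean $x$ and covariance $\Sigma$. Then $|\Sigma^{-1/2}(w-x)|\le d+1$ on $Q$ (Kannan et al., 1995). For a unit vector $u$ and $t\ge0$, the half-space $\{w:\langle u,\Sigma^{-1/2}(w-x)\rangle\ge-t\}$ contains at most a fraction $1-1/e+t$ of $Q$ (Bertsimas and Vempala, 2004). For $t\le1/10$ this is below $3/4$.

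**(F3)** Suppose the sectional curvatures lie in $[-\kappa,\kappa]$, $\exp_p(y)$ exists, and $\kappa|y|^2\le1$. Then the singular values of $d(\exp_p)_y$ lie in $[1/2,2]$. This is Rauch comparison along a single geodesic, so it needs no completeness.

## C Proofs of the Main Results

### C.1 Supporting Lemmas

Write $\chi=2\mathbf 1_E-1$. At scale $s$, the *segment* $(x,z)$ has endpoints $x\pm sz$. Its two *halves* are the segments $(x\pm sz/2,z)$ at scale $s/2$. We call it

- *crossing* if $\chi(x-sz)\ne\chi(x+sz)$;
- *folded* if $\chi(x-sz)=\chi(x+sz)\ne\chi(x)$.

A crossing segment has exactly one crossing half, and a folded segment has two. Let $q(c,s)$ be the probability that $(c+sZ,Z')$ is folded at scale $s$, where $Z,Z'\sim\gamma$ are independent.

**Lemma C.1 (Finding a window with few folds).** Assume the hypotheses of Theorem 2.4. Let $\nu\le1$ be a fixed constant multiple of $\zeta$, and let $\lambda=\sqrt{2\log(600\Lambda d)}$. With $\tilde O(1/\nu)$ queries one can draw a window that satisfies

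$$m(c,s)\in[1/4,3/4]\quad\text{and}\quad q(c,s)\le\nu$$

with probability at least $1/(320\lambda)$.

*Proof.* Put $\Gamma=1+\log_2(1+12\Lambda\sqrt d)$ and $K=\lceil360\lambda\Gamma/\nu\rceil$.

*Initialization.* Draw independent $U,U'\sim\gamma$. With probability at least $3/8$, they have different values of $\chi$. We condition on this event throughout.

Bisect the arc $X(\theta)=U\cos\theta+U'\sin\theta$, $\theta\in[0,\pi/2]$, always keeping a subarc whose endpoints differ. Stop at the first step $i$ at which the half-angle $\vartheta=\pi2^{-i-2}$ is at most $1/(10R^2)$. If $\theta_0$ is the central angle of the last subarc, then

$$(x_0,z_0)=(X(\theta_0)\cos\vartheta,\ X'(\theta_0))$$

is crossing at scale $s_0=\sin\vartheta$.

For each fixed $\theta$, the pair $(X(\theta),X'(\theta))$ has law $\gamma\otimes\gamma$. Summing over the $2^i$ possible subarcs bounds the law of $(x_0,z_0)$ by

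$$\tfrac83\,2^i(\cos\vartheta)^{-d}\,\gamma\otimes\gamma\ \le\ \frac3{s_0}\,\gamma\otimes\gamma.\tag{4}$$

*The chain.* Let $s_k=2^{-k}s_0$, and suppose $(x_k,z_k)$ is crossing at scale $s_k$. Draw independent $\omega,z'\sim\gamma$ and a uniform $\tau\in[-1,1]$. Set $c_k=x_k+\tau s_kz_k$. Choose $x'$ uniformly from

$$x_k+s_kz_k,\qquad x_k-s_kz_k,\qquad c_k+s_k\omega.$$

If $(x',z')$ is folded at scale $s_k$, *jump* to a uniformly random half of it. Otherwise pass to the crossing half of $(x_k,z_k)$. Each step uses $O(1)$ queries. Output $(c_k,s_k)$ for an independent uniform $k\in\{0,\dots,K-1\}$.

*Jumps are rare.* Let $j_k$ count the jumps in the first $k$ steps, and let $\rho=dx\otimes\gamma$. First run the chain from the measure $\rho$ restricted to crossing segments. We claim that the distribution of $(x_k,z_k)$, weighted by $2^{j_k}$, is at most $2^k\rho$.

Assume this for $k$. The proposal translates $x_k$ by a vector that does not depend on $x_k$, and it draws a fresh direction. It therefore preserves $\rho$, so the weighted distribution of $(x',z')$ is also at most $2^k\rho$.

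Fix a sign. The map from a segment to its half of that sign is a bijection preserving $\rho$. A crossing parent sends weighted density at most $2^k$ to this half. A folded parent sends at most $2^k\cdot2\cdot\frac12$, since the weight doubles and this half is chosen with probability $1/2$. No parent is both crossing and folded. Summing over the two signs proves the claim for $k+1$. The bound $2^k\rho$ also holds for $(c_k,z_k)$, by translation invariance.

Now return to the actual chain. Let $\mathcal G$ be the event that all Gaussian vectors drawn have norm at most $R/2$. The choice of $R$ gives $\mathbb P(\mathcal G^c)\le1/(100K)$. On $\mathcal G$ we have $|x_0|,|z_k|\le R$, and each $y_k\in\{x_k,c_k\}$ lies within $5s_0R\le1/(2R)$ of $x_0$. Hence $\varphi_d(x_0)\le2\varphi_d(y_k)$. Together with (4) and the claim, this gives, for every $\Psi\ge0$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}2^{j_k}\Psi(y_k,z_k)\big]\le\frac6{s_k}\iint\Psi\,d\gamma\,d\gamma.\tag{5}$$

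By (3), the crossing segments at scale $s$ have $\gamma\otimes\gamma$-measure at most $2\Lambda s\sqrt d$. Taking $\Psi$ to be their indicator yields $\mathbb E[\mathbf 1_{\mathcal G}2^{j_K}]\le12\Lambda\sqrt d$. Jensen's inequality and $j_K\le K$ then give $\mathbb Ej_K\le\Gamma$.

At the random step $k$, let $q_+$ and $q_-$ be the conditional fold probabilities of the first two proposals. Dropping the index $k$, we obtain

$$\mathbb E[q_++q_-+q(c,s)]\le3\Gamma/K.\tag{6}$$

*The window is balanced.* Let $\mathcal A=\mathcal G\cap\{q_+,q_-\le0.2\}$. By (6), $\mathbb P(\mathcal A)\ge1/2$.

Let $X$ be the endpoint of the current segment that lies in $E$. A fresh segment centered at $X$ is folded with probability at least $1-2m(X,s)$. So $m(X,s)\ge0.4$ on $\mathcal A$. Likewise $m(\cdot,s)\le0.6$ at the other endpoint. By continuity, $m(\cdot,s)$ takes a value in $[0.4,0.6]$ on the segment.

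Let $\mathcal N=\{m(c,s)\in[1/4,3/4]\}$. Along the segment, $m$ either stays in $[1/4,3/4]$ or varies by at least $0.15$ within that interval. Its derivative in $\tau$ is $H=\langle n(c,s),z\rangle$. Therefore

$$0.15\cdot\mathbf 1_{\mathcal A}\le\mathbf 1_{\mathcal G}\,\mathbb E_\tau\big[\mathbf 1_{\mathcal N}(1+2|H|)\big].\tag{7}$$

Since $n(c,s)=\mathbb E[(\mathbf 1_E(c+sZ)-\mathbf 1_E(c))Z]$, condition (3) gives $\int|n(c,s)|\,d\gamma(c)\le\Lambda sd$. Also $|n|\le1$. By (5),

$$\mathbb E\big[\mathbf 1_{\mathcal G}|H|\mathbf 1_{|H|>\lambda}\big]\le6\Lambda d\,e^{-\lambda^2/2}=0.01.$$

Taking expectations in (7) gives $0.075\le(1+2\lambda)\mathbb P(\mathcal N)+0.02$, so $\mathbb P(\mathcal N)\ge1/(60\lambda)$. By (6), $\mathbb P(q(c,s)>\nu)\le1/(120\lambda)$. Subtracting, and multiplying by $3/8$, proves the lemma. ∎

Call a window *$\eta$-flat* if $|\Phi^{-1}(m)|\le2$ and $I(m)-|n|\le\eta$.

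**Lemma C.2 (Few folds imply flatness).** Let $\eta\in(0,1)$. Suppose $m(c,s)\in[1/4,3/4]$ and $q(c,s)\le\eta/C$. Draw $t$ uniformly from $[0,1/100]$ and $Z\sim\gamma$. Then the window $(c+s\sqrt{2t}\,Z,\ s\sqrt{2-2t})$ is $\eta$-flat with probability at least $1/2$.

*Proof.* Write $q=q(c,s)$. Let $B_t$ be standard Brownian motion. Let $m_t,n_t$ be the values of $m,n$ at the window $(c+\sqrt2sB_t,\ s\sqrt{2-2t})$. Then $m_t$ is a martingale, and

$$dm_t=(1-t)^{-1/2}\langle n_t,dB_t\rangle.$$

The segment defining $q$ can be realized with center $c+\sqrt2sB_{1/2}$ and one endpoint $c+\sqrt2sB_1$. Its two endpoints are independent, and each lies in $E$ with probability $m_0$. If $\chi_\pm$ and $\chi_0$ are the values of $\chi$ at the endpoints and center, then

$$4\cdot\mathbf 1_{\rm folded}=1+\chi_+\chi_--\chi_0\chi_+-\chi_0\chi_-.$$

Take expectations, conditioning on the center in the last two terms. This gives

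$$4q\ge1+(2m_0-1)^2-2\,\mathbb E|2m_{1/2}-1|.\tag{8}$$

For $t<1/2$ and $a=\Phi^{-1}(m)$, define

$$J(m,t)=\mathbb E\big|2\Phi(\sqrt{2-2t}\,a+\sqrt{1-2t}\,Z_1)-1\big|.$$

When $E$ is a half-space, this is the conditional expectation of $|2m_{1/2}-1|$ given $m_t=m$, and $|n_t|=I(m_t)$. Hence

$$J(m,t)\ge|2m-1|,\qquad J_t+\frac{I(m)^2}{2(1-t)}J_{mm}=0.$$

With $k=(1-2t)^{-1/2}$, differentiation gives

$$J_m=4\Phi(ka)-2,\qquad J_{mm}=4k\varphi(ka)/\varphi(a)>0.$$

In particular $2J(m,0)=1+(2m-1)^2$.

For the given set $E$, apply Itô's formula to $J(m_t,t)$ up to a time $T<1/2$. Use $J\ge|2m-1|$, let $T\uparrow1/2$, and apply (8):

$$\mathbb E\int_0^{1/2}\frac{J_{mm}(m_t,t)}{2(1-t)}\big(I(m_t)^2-|n_t|^2\big)\,dt\le J(m_0,0)-\mathbb E|2m_{1/2}-1|\le2q.$$

The integrand is nonnegative by (F1). For $t\le1/100$ and $|a|\le2$, we have $J_{mm}\ge3$ and $I\ge\varphi(2)$. Thus, for uniform $t\in[0,1/100]$,

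$$\mathbb E\big[(I(m_t)-|n_t|)\mathbf 1_{|\Phi^{-1}(m_t)|\le2}\big]\le Cq.\tag{9}$$

Finally, $m(c,s)\ge m_0^2-q$ and $1-m(c,s)\ge(1-m_0)^2-q$. For $q\le0.01$ this forces $m_0\in[0.12,0.88]$. Since $|n_t|^2\le1/(2\pi)$, we have $\operatorname{Var}m_t\le0.002$ for $t\le1/100$. Chebyshev's inequality gives $\mathbb P(|\Phi^{-1}(m_t)|>2)\le1/4$. Markov's inequality applied to (9) completes the proof. ∎

Now fix a window, and let $F=\{u:c+su\in E\}$. For a unit vector $e$ and $|\theta|\le3$, let $H=\{u:\langle e,u\rangle>\theta\}$ and

$$D(e,\theta)=\mathbb E\big[|\langle e,Z\rangle-\theta|\,\mathbf 1_{F\triangle H}(Z)\big]=\mathbb E(Z_1-\theta)_++\theta m-\langle e,n\rangle.\tag{10}$$

The second equality holds because the integrand equals $(\langle e,Z\rangle-\theta)(\mathbf 1_H-\mathbf 1_F)$.

**Lemma C.3 (A half-space as control variate).** Fix a constant $c_1>0$, and let $\eta,\beta\in(0,1/2)$. Given $(e,\theta)$, one can compute $(\hat m,\hat n)$ with $\tilde O(1/\eta)$ queries so that, for each fixed unit $b\in\mathbb R^{d+1}$,

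$$|\langle(\hat m-m,\hat n-n),b\rangle|\le c_1\sqrt{\eta\,(D(e,\theta)+\eta)}$$

with probability at least $1-\beta$.

*Proof.* Let $W(u)=|\langle e,u\rangle-\theta|+\eta$ and $A=\mathbb E[1/W(Z)]$. Then $1/5\le A\le C\log(1/\eta)$. Draw $M$ points $u$ from the probability measure $d\gamma/(AW)$, and average

$$AW(u)\,(\mathbf 1_F-\mathbf 1_H)(u)\,(1,u).$$

Adding the known vector $\mathbb E[\mathbf 1_H(Z)(1,Z)]$ gives an unbiased estimate of $(m,n)$.

For the analysis, restrict each summand to the event that $W\le T$ and $|\langle(1,u),b\rangle|\le T$, where $T=C\sqrt{\log(M/(\eta\beta))}$. The sampling density relative to $\gamma$ is at most $5/\eta$. So, with probability at least $1-\beta/2$, no sample is affected. The restriction changes the mean along $b$ by at most $c_1\eta/2$.

Along $b$, a restricted summand is bounded by $AT^2$. Its second moment is at most

$$AT^2\,\mathbb E[W(Z)\mathbf 1_{F\triangle H}(Z)]\le AT^2(D+\eta).$$

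Bernstein's inequality gives the claim once $M\ge CAT^2\log(2/\beta)/(c_1^2\eta)$. ∎

### C.2 Proof of Theorem 2.4

Set $\eta=\zeta/40$, and take $c_1$ sufficiently small. One *trial* proceeds as follows.

1. Draw a window by Lemmas C.1 and C.2. It is $\eta$-flat with probability at least $1/(640\lambda)$.
2. Start with any unit $e$ and $\theta=0$. Repeat $\lceil\log_2(1/\eta)\rceil$ times: apply Lemma C.3, set $e=\hat n/|\hat n|$, clip $\hat m$ to $[\Phi(-3),\Phi(3)]$, and set $\theta=-\Phi^{-1}(\hat m)$.
3. Apply Lemma C.3 once more, and substitute $(\hat m,\hat n)$ into (10) to obtain $\hat D$. Accept if $\hat D\le5\eta$ and $|\hat n|\ge1/100$.

Run $O(\lambda\log(1/\beta))$ trials, and return the first accepted one. Reduce the failure probability in Lemma C.3 by a polynomial factor. A union bound then lets us assume its conclusion in every call along all coordinate directions, along $(-\theta,e)$, and along $(0,b)$. Since $(d+1)\eta\le1$, we have

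$$|\hat m-m|^2+|\hat n-n|^2\le c_1^2(D+\eta),\qquad|\hat D-D|\le(D+\eta)/5.\tag{11}$$

*Accepted trials are accurate.* Acceptance and (11) give $D\le6.5\eta$. The error along $b$ is then at most $3c_1\eta\le\zeta$.

*Flat windows are accepted.* In a flat window, $|n|\ge\varphi(2)-\eta\ge1/40$. The function $\theta\mapsto\mathbb E(Z_1-\theta)_++\theta m$ has second derivative at most $1$. It attains its minimum $I(m)$ at $\theta^*=-\Phi^{-1}(m)$. Hence (10) gives

$$D(e,\theta)\le\eta+\big|e-n/|n|\big|^2+(\theta-\theta^*)^2.$$

By (11), each update in step 2 therefore satisfies

$$D_{\rm new}\le\eta+Cc_1^2(D+\eta)\le\eta+(D+\eta)/2.$$

Initially $D\le1$, so finally $D\le4\eta$. Now (11) gives $\hat D\le5\eta$ and $|\hat n|\ge1/100$.

The algorithm aborts rather than query outside $B(0,2R)$. By Gaussian tail bounds and the choice of $R$, this has probability at most $\beta/4$. ∎

### C.3 Proof of Theorem 2.5

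**Lemma C.4 (PROBE).** Let $\alpha,r,\beta\in(0,1/2)$ and $a=\alpha/(2\sqrt d)$. Let $V\subset B(0,1)$ be open and star-shaped about $0$. Let $Q$ be a convex body in the closed unit ball, with centroid $x$, that contains a ball of radius $a$. There is a procedure that uses $\tilde O(d)$ membership queries and returns one of:

- a point $y\in V$ with $|y-x|\le\alpha$;
- a half-space $S$ with $\operatorname{vol}(Q\cap S)\le\frac34\operatorname{vol}Q$;
- the flag THIN.

There is a number $\mu=(\alpha\beta/d)^{O(1)}\le\alpha$, independent of $r$, for which the following hold.

(a) If $B(0,r)\subset V$, then THIN has probability at most $\beta$.

(b) Fix $w\in Q\cap\ker_{\alpha/2}V$. With probability at least $1-\beta$, a returned half-space contains $w$, and a returned point satisfies $B(y,\mu)\subset V$.

*Proof.* It suffices to bound each failure probability by $O(\beta)$. Let $\Sigma\preceq\mathrm{Id}$ be the covariance of $Q$. By (F2), $\|\Sigma^{-1/2}\|\le(d+1)/a$. Set $\Lambda=10d/\alpha$ and $\zeta=1/(1000(d+1))$, and take $R$ from Theorem 2.4. Define

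$$\sigma=\frac{\alpha}{12R},\qquad Y(u)=x+\sigma\Sigma^{1/2}u,\qquad E_t=\{u:tY(u)\in V\},\qquad P(t)=\gamma(E_t).$$

Sampling gives estimates $\hat P(t)$ that are accurate to $1/20$, each at logarithmic cost. Proceed as follows.

1. If $\hat P(1)\ge0.4$, draw $O(\log(1/\beta))$ Gaussian vectors $Z$. Return the first $Y(Z)\in V$ with $|Z|\le R$.
2. Otherwise, if $\hat P(r/2)\le0.6$, return THIN.
3. Otherwise, bisect in $\log t$, for $t\in[r/2,1]$, until $\hat P(t)\in[0.4,0.6]$. Run Theorem 2.4 on $E_t$, and return
$$S=\{w':\langle\hat n,\Sigma^{-1/2}(w'-x)\rangle\ge-|\hat n|/10\}.$$

If a step exhausts its budget, return any half-space whose boundary passes through $x$. The volume bound is (F2).

Differentiating the Gaussian density shows that $|dP/d\log t|\le|\Sigma^{-1/2}x|/\sigma+\sqrt{2d}$. The bisection therefore takes logarithmically many steps. If $B(0,r)\subset V$, then $P(r/2)\ge0.99$, which proves (a).

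*Monotonicity.* For (b), let $\mathcal C$ be the convex cone generated by $\Sigma^{-1/2}(B(w,\alpha/4)-x)$. It contains $B(b,\alpha/4)$, where $b=\Sigma^{-1/2}(w-x)$ and $|b|\le d+1$.

Let $u\in E_t$ with $|u|<3R$, and let $w'\in B(w,\alpha/4)$. For $\lambda\in[0,1]$,

$$tY\big(u+\lambda\sigma^{-1}\Sigma^{-1/2}(w'-x)\big)=(1-\lambda)\,tY(u)+\lambda\,t(w'+\sigma\Sigma^{1/2}u).$$

The point $w'+\sigma\Sigma^{1/2}u$ lies in $B(w,\alpha/2)\subset\ker V$. Its multiple by $t$ also lies in $\ker V$, because the kernel is convex and contains $0$. So the right side lies in $V$.

Iterating this shows that $E_t$ is stable under translation by $\mathcal C$ within $B(0,3R)$. Thus the set

$$E=(E_t\cap B(0,3R))+\mathcal C$$

agrees with $E_t$ on that ball and satisfies $E+\mathcal C\subset E$.

*Perimeter.* Suppose $\mathbf 1_E(y+u)\ne\mathbf 1_E(y)$ for some $|u|\le\rho$, and put $l=5\rho/\alpha$. Since $lb\pm u\in\mathcal C$, we have $y+lb\in E$ and $y-lb\notin E$. This is impossible if $b=0$. Otherwise, on each line parallel to $b$, such points $y$ lie in an interval of length $2l|b|$. Hence

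$$\gamma\{y:\mathbf 1_E(y+u)\ne\mathbf 1_E(y)\text{ for some }|u|\le\rho\}\le l|b|\le\Lambda\rho.\tag{12}$$

*Conclusion.* In step 3, $P(t)\in[0.35,0.65]$, so $E$ satisfies the hypotheses of Theorem 2.4. The runs on $E$ and $E_t$ coincide. Monotonicity gives $\langle n(c,s),b\rangle\ge0$ for every window. Therefore

$$\langle\hat n,b\rangle\ge-\zeta(d+1)\ge-|\hat n|/10,$$

which says that $w\in S$.

In step 1, the selected $Z$ has density at most $3$ relative to $\gamma$. Apply (12) with $t=1$ and $\rho=\mu(d+1)/(a\sigma)$, choosing $\mu$ so that $3\Lambda\rho=\beta$. Then $B(y,\mu)\subset V$ except with probability $\beta$. ∎

*Proof of Theorem 2.5.* We may assume $r<1/2$. Put $\alpha=\alpha_0\epsilon/8$. By (2), some $w^*\in\ker_\alpha V$ has objective value within $\epsilon/2$ of the infimum over $\ker V$. Let

$$\mathcal W=\{w^*\pm(\alpha/2)e_i:1\le i\le d\}.\tag{13}$$

Then $\mathcal W\subset\ker_{\alpha/2}V$, and the convex hull of $\mathcal W$ contains a ball of radius $a$.

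Start with $Q$ equal to the closed unit ball. Call PROBE while $Q$ contains a ball of radius $a$. If it returns a half-space, cut with it. If it returns $y$, record $y$ and cut with $\{w:\langle\ell,w-x\rangle\le0\}$. The volume shrinks by a factor $3/4$ each time, so there are $O(d\log(1/a))$ rounds. Output the best recorded point.

By a union bound, with a suitably reduced $\beta$ in Lemma C.4, THIN never occurs and no half-space from PROBE removes a point of $\mathcal W$. The loop ends, so some objective cut removes such a point $w$. In that round,

$$\langle\ell,y\rangle\le\langle\ell,x\rangle+\alpha<\langle\ell,w\rangle+\alpha\le\langle\ell,w^*\rangle+\epsilon/2.\qquad∎$$

### C.4 Proof of Theorem 2.7

**Lemma C.5 (Changing the base point).** The sample pullback $h_p(\cdot;\xi)$ is locally $2L(\xi)$-Lipschitz on $V_p$. If $B(y,\mu)\subset V_p$ and $p'=\exp_p(\delta y)$, then $B(0,\mu/4)\subset V_{p'}$.

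*Proof.* The first claim follows from (F3). By (F3), the map $u\mapsto\exp_p(\delta u)$ is also a local diffeomorphism. A geodesic from $p'$ of length less than $\delta\mu/4$ lifts through it to a curve from $y$ of length less than $\mu/2$. The geodesic therefore stays in the compact image of $\overline B(y,\mu/2)$, so it can be continued. ∎

**Lemma C.6 (Objective estimates).** Write $h=h_p$, and let $y\in V_p$. With $O(G^2\epsilon^{-2}\log(1/\beta))$ queries one can compute $\hat h$ and $\hat v$ with the following properties.

(a) With probability at least $1-\beta$, $|\hat h-(h(y)-h(0))|\le\epsilon/8$.

(b) If $B(y,\mu)\subset V_p$, there is $v\in\partial_\delta f(p)$ with $|\langle v,y\rangle-(h(y)-h(0))|\le2G\mu$. For each fixed $b$ with $|b|\le2$, it satisfies $|\langle\hat v-v,b\rangle|\le\epsilon/8$ with probability at least $1-\beta$.

*Proof.* For (a), use a median of means of $h(y;\xi)-h(0;\xi)$, whose second moment is at most $4G^2$.

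For (b), draw $t$ uniformly from $[0,1]$ and $\omega$ uniformly from the unit sphere. Let $\rho=t\mu/2$ and

$$X=\frac{\sqrt d}{2\rho}\big(h(ty+\rho\omega;\xi)-h(ty-\rho\omega;\xi)\big).$$

Set $X=0$ if a query fails. Under the hypothesis of (b) none does, since $B(ty,t\mu)\subset V_p$ by star-shapedness.

Let $U$ be uniform in the unit ball. The divergence theorem gives

$$v:=\mathbb E[X\sqrt d\,\omega]=\mathbb E\,\nabla h\big(t(y+\mu U/2)\big)\in\partial_\delta f(p).$$

Integrating the derivative of $t\mapsto\mathbb E_Uh(t(y+\mu U/2))$ over $[0,1]$ gives the stated bound on $\langle v,y\rangle$.

Given $t$ and $\xi$, the variable $X$ is an odd, $2\sqrt dL(\xi)$-Lipschitz function of $\omega$. It is therefore $CL(\xi)$-subgaussian. The variable $Y=\sqrt d\langle\omega,b\rangle$ is $C$-subgaussian. By Cauchy–Schwarz,

$$\mathbb E[X^2|Y|^k]\le G^2(C\sqrt k)^k\qquad(k\ge1).$$

Let $\hat v$ be the sample mean of $X\mathbf 1_{|X|\le T}\sqrt d\,\omega$, where $T=CG^2/\epsilon$. Its bias along $b$ is at most $\mathbb E[X^2|Y|]/T\le\epsilon/16$. For $k\ge2$, the $k$-th absolute moment of a summand along $b$ is at most $T^{k-2}G^2(C\sqrt k)^k$. Bernstein's inequality finishes the proof. ∎

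*Proof of Theorem 2.7.* Decreasing $\alpha$ strengthens the conclusion, so assume $\alpha\le\epsilon/(100G)$. Run Algorithm 1 with $r=\min\{r_0,\mu/4\}$, allowing at most $4\Delta/(\delta\epsilon)$ moves.

Each base point has $O(d\log(d/\alpha))$ rounds, and each round costs $\tilde O(d+G^2/\epsilon^2)$ queries. This gives the query bound. Run the subroutines with failure probability $\beta$ divided by $Cd$ times the maximal number of rounds. By a union bound, we may assume that all their conclusions used below hold.

By Lemma C.6(a), every move decreases $f$ by at least $\delta\epsilon/4$. So the limit on moves is never exceeded.

Suppose a base point $p$ is not stationary. The set $\partial_\delta f(p)$ is compact and convex, and $\ker_\alpha V_p$ is nonempty, bounded and convex. By the minimax theorem, some $w^*\in\ker_\alpha V_p$ satisfies

$$\langle v,w^*\rangle<-\epsilon\qquad\text{for all }v\in\partial_\delta f(p).$$

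Define $\mathcal W$ by (13). We show by induction that $\mathcal W\subset Q$ as long as the algorithm remains at $p$.

By Lemma C.4(b), half-spaces from PROBE retain $\mathcal W$, and any returned point satisfies $B(y,\mu)\subset V_p$. If a returned point causes no move, then $h_p(y)-h_p(0)\ge-\epsilon/2$. Take $v$ from Lemma C.6(b). Since $|v|\le2G$, $|y-x|\le\alpha$ and $\mu\le\alpha$, every $w\in\mathcal W$ satisfies

$$\langle v,x\rangle\ge-\epsilon/2-4G\alpha,\qquad\langle v,w\rangle\le-\epsilon+G\alpha.$$

It follows that

$$\langle\hat v,w-x\rangle\le-\epsilon/2+5G\alpha+\epsilon/8<0.$$

So the objective cut also retains $\mathcal W$.

Consequently the loop condition never fails at a nonstationary point. Moreover, if the algorithm moves from a nonstationary $p$ to $p'$, Lemma C.5 gives $B(0,r)\subset V_{p'}$. Then THIN does not occur at $p'$, by Lemma C.4(a). It does not occur at $p_0$ either. Both ways of stopping therefore output a stationary point. ∎

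### C.5 Proof of Theorem 2.8

*The instance.* Rescale so that $\delta=1$. Put

$$n=d-1,\qquad\tau=\sqrt{8\log(Nd)},\qquad k=\lfloor n/(72\tau)^2\rfloor\ge1.$$

Draw independent standard Gaussian vectors $a_{ij}\in\mathbb R^n$ for $i\le N$ and $j\le k$. Let $\mathcal M$ be the set of $(t,y)$ in the cylinder $\{4<t<8N+4,\ |y|<1\}$ such that

$$\langle a_{ij},y\rangle>\tau(1-|t-8i|)\qquad\text{for all }i,j.\tag{14}$$

Take $f=-4\epsilon t$ and $p_0=(5,0)$. Assumption 2.1 holds.

Let $S_i=\sum_ja_{ij}$ and $v_i=S_i/(4\sqrt{kn})$. Gaussian tail bounds show that the following hold simultaneously with probability at least $0.9$:

- $n/2\le|a_{ij}|^2\le4n$ and $|S_i|\le2\sqrt{kn}$;
- $|\langle a_{ij},S_i-a_{ij}\rangle|\le2\tau\sqrt{kn}$;
- $|\langle a_{i'j},S_i\rangle|\le2\tau\sqrt{kn}$ for $i'\ne i$.

On this event $B(p_0,1/(4\sqrt d))\subset\mathcal M$, and

$$|v_i|\le\tfrac12,\qquad\langle a_{ij},v_i\rangle\ge8.5\tau,\qquad|\langle a_{i'j},v_i\rangle|\le\tau/2\quad(i'\ne i).\tag{15}$$

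*Stationary points lie at the far end.* Assume this event. Let $p=(t,y)\in\mathcal M$ with $t\le8N+2$, and choose $i$ with $|t-8i|\le4$. Put $o=(t+1,v_i)$. We claim that $\mathcal M\cap\{(t',y'):|t'-t|<2\}$ is star-shaped about every $o'\in B(o,1/(4\sqrt n))$.

The point $o'$ lies in the cylinder and in this slab. For $i'\ne i$, constraint (14) is affine on the slab, and its right side is below $-\tau$ there. By (15), $o'$ satisfies it.

For the index $i$, constraint (14) describes the union of the two half-spaces

$$\langle a_{ij},y'\rangle>\tau\big(1\pm(t'-8i)\big).$$

The point $o'$ lies in both, because there the left side is at least $8\tau$ and $|t'-8i|<6$. The union is thus star-shaped about $o'$. Intersecting all these sets proves the claim.

For $w\in V_p$, the triangle with vertices $p$, $p+w$ and $o'$ consequently lies in $\mathcal M$. Since $|o'-p|<3$, this gives $(o'-p)/3\in\ker V_p$. Hence $(o-p)/3\in\ker_\alpha V_p$. But

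$$\langle\nabla f,(o-p)/3\rangle=-4\epsilon/3,$$

so $p$ is not stationary.

*Reaching the far end is expensive.* Let the algorithm have budget $T$. Fix its random seed so that, over the random instance, it outputs a point with $t>8N+2$ with probability at least $1/2$.

Strengthen the oracle as follows. For a segment inside the known cylinder, it reports the first pair $(i,j)$ whose constraint fails somewhere on the segment, or reports success. The transcript $\Pi$ then has at most $(Nk+2)^T$ values. Each value corresponds to a product event in the vectors $a_{ij}$, so these vectors are independent given $\Pi$.

Put $m_{ij}=\mathbb E[a_{ij}\mid\Pi]$. For $j\ne j'$, conditional independence gives

$$\mathbb E\langle m_{ij},m_{ij'}\rangle=\mathbb E\langle a_{ij},a_{ij'}\rangle=0.$$

Apply (F1) to the concatenation of all the $a_{ij}$, and average over $\Pi$. The resulting bound is twice the entropy of $\Pi$, so

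$$\sum_i\mathbb E\Big|\sum_jm_{ij}\Big|^2=\sum_{i,j}\mathbb E|m_{ij}|^2\le2T\log(Nk+2).\tag{16}$$

A successful transcript contains a path of verified segments from $p_0$ to the output. For each $i$, this path passes through a point $(8i,y_i)$ with $|y_i|<1$, and $y_i$ is determined by $\Pi$. Every instance consistent with $\Pi$ satisfies $\langle a_{ij},y_i\rangle>\tau$ for all $j$. Hence $|\sum_jm_{ij}|\ge k\tau$ for every $i$.

The left side of (16) is therefore at least $Nk^2\tau^2/2$, and

$$T\ge\frac{Nk^2\tau^2}{4\log(Nk+2)}\ge\frac{Nd^2}{C\log^2(Nd)}.\qquad∎$$

## D Limitations and Future Work

We count oracle queries, and we assume exact feasibility answers, exact exponential maps and exact centroids. We have not analyzed arithmetic cost or run experiments. Lemma C.1 descends to scales $2^{-\tilde O(d)}$, so its queries use $\tilde O(d)$ bits per coordinate. We do not know whether the same query bound holds with logarithmic precision.

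Definition 2.3 gives no information where the local kernel has empty interior, for example next to a small hole. A stronger guarantee near such singular sets remains open. Finally, the optimality of the statistical term relies on Xia and Yuan (2026) and is claimed only in their parameter range.
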